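\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\MST}{\operatorname{MST}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\rk}{\operatorname{rk}}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dhat}{\widehat d}

\title{The Sharp Approximation Ratio for Minimum Spanning Trees\\ under Semi-Random Corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A metric on $n$ points is observed after each distance has been handed to an adversary, independently with probability $p$. The goal is a spanning tree that is cheap in the true metric. Anand, Gupta, Jayaram, Lee, and Vakilian recently obtained an $O_p(\log n)$-approximation for $p<1/4$, and for every $p<1$ when distances can only be decreased. We determine the leading term of the best possible ratio in both ranges, and beyond the first.
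\begin{enumerate}
\item For general corruptions and $0<p<1/3$, the optimal ratio is $(4+o(1))\ln n/D$, where $D=(1-2p)\ln\frac{1-p}{p}$.
\item For general corruptions and $1/3\le p<1/2$, the same formula is correct within a factor of two.
\item For decrease-only corruptions and $0<p<1$, the optimal ratio is $(4+o(1))\ln n/\ln(1/p)$.
\end{enumerate}
Our algorithms are randomized and use no true distances. Like the logarithmic approximations they improve, they take exponential time. The lower bounds hold for algorithms of unlimited running time.
\end{abstract}

\section{Introduction.}

Let $(X,d)$ be an unknown metric space on $n$ points. Each pair of points is declared corrupted independently with probability $p$. An adversary, who sees the metric and the corrupted pairs, then rewrites the distances of those pairs. In the \emph{general} model the new values are arbitrary, and in the \emph{decrease-only} model they may not exceed the true ones. An algorithm reads the resulting table $\dhat$ and returns a spanning tree. It is an $\alpha$-approximation if, for every metric and every adversary, the expected true cost of this tree is at most $\alpha$ times the minimum cost $\MST(X)$.

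Bateni, Dharangutte, Jayaram, and Wang~\cite{BDJW} introduced the problem to model cheap but unreliable similarity scores, and proved that $\alpha=\Omega(\log n)$ is necessary. Anand, Gupta, Jayaram, Lee, and Vakilian~\cite{AGJLV} matched this order of growth. They achieve $O_p(\log n)$ for $p<1/4$ in the general model and for $p<1$ in the decrease-only model. They also show that the ratio becomes $\Omega(n)$ in the general model once $p\ge1/2$.

These results leave the range $1/4\le p<1/2$ open. Even for small $p$, they do not say how the loss depends on the amount of corruption.
\begin{center}
\emph{What is the best approximation ratio, as a function of both $n$ and $p$?}
\end{center}

\subsection{Our Results.}

We answer this question up to a factor $1+o(1)$ for every fixed $p>0$ covered by the two logarithmic upper bounds of~\cite{AGJLV}, and also for $1/4\le p<1/3$.

\begin{theorem}[General corruption]\label{thm:general}
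Fix $0<p<1/2$ and let $D=(1-2p)\ln\frac{1-p}{p}$. In the general model:
\begin{enumerate}
\item[(a)] If $p<1/3$, there is a $\big((4+o(1))\ln n/D\big)$-approximation.
\item[(b)] If $1/3\le p<1/2$, there is an $\big((8+o(1))\ln n/D\big)$-approximation.
\item[(c)] Every algorithm has approximation ratio at least $(4-o(1))\ln n/D$.
\end{enumerate}
\end{theorem}

Thus the coefficient of $\ln n$ has order $(1-2p)^{-2}$ near $p=1/2$, and it vanishes like $4/\ln(1/p)$ as $p\to0$.

\begin{theorem}[Decrease-only corruption]\label{thm:decrease}
Fix $0<p<1$ and let $D=\ln(1/p)$. In the decrease-only model there is a $\big((4+o(1))\ln n/D\big)$-approximation, and every algorithm has ratio at least $(4-o(1))\ln n/D$.
\end{theorem}

As $p\to1$, this coefficient is about $4/(1-p)$. The analysis in~\cite{AGJLV} gives one of order $(1-p)^{-4}$. Table~\ref{tab} collects the bounds.

\begin{table}[h]
\centering
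\begin{tabular}{@{}llll@{}}
\toprule
Corruption model & Upper bound in~\cite{AGJLV} & Our upper bound & Our lower bound\\
\midrule
General, $p<1/4$ & $O_p(\log n)$ & $4\ln n/D$ & $4\ln n/D$\\
General, $1/4\le p<1/3$ & none & $4\ln n/D$ & $4\ln n/D$\\
General, $1/3\le p<1/2$ & none & $8\ln n/D$ & $4\ln n/D$\\
Decrease-only, $p<1$ & $O_p(\log n)$ & $4\ln n/D$ & $4\ln n/D$\\
\bottomrule
\end{tabular}
\caption{Approximation ratios, with factors $1\pm o(1)$ omitted.}\label{tab}
\end{table}

Our upper bounds hold in a stronger form than stated. With probability $1-O(n^{-3})$ over the corrupted set, they hold for all choices of corrupted values, in expectation over the algorithm's own coins. The $o(1)$ terms in them are $O_p(1/\log\log n)$. We make no claim of efficiency, and we do not know whether the $8$ in part (b) can be replaced by $4$.

\medskip\noindent\textbf{Paper Outline.}
Section~\ref{sec:overview} describes the ideas and fixes notation. Sections~\ref{sec:compare} and~\ref{sec:average} compare two metrics that both explain the observations, first pair by pair and then on average. Section~\ref{sec:algorithm} presents the algorithm, and Section~\ref{sec:lower} proves the lower bounds.

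\subsection{Related Work.}

The closest work is~\cite{AGJLV}. Their algorithms choose a cheapest tree that passes a consistency test, and their analysis charges errors to the edges of a path. We keep this strategy, but test an entire metric. Lemma~\ref{lem:radius}(c) adapts their charging argument. They also give a quasi-polynomial-time $O(\log^4n)$-approximation for decrease-only corruptions with $p\le0.1$, which is incomparable to our results. The quantile estimate in Lemma~\ref{lem:strong} is a variant of the median estimate of~\cite{BDJW}. Other recent work in this model studies clustering with a few exact queries~\cite{PBJ,FJV}.

The size $2\ln n/D$ is familiar from planted models without an adversary. Hajek, Wu, and Xu~\cite{HWX} identify it as the threshold for recovering one small hidden community, and Chen and Xu~\cite{CX} treat many communities up to constant factors. Our lower bound uses the planting trick of~\cite{AC} and a truncated estimate of the overlap of two posterior samples, in the manner of~\cite{MNSSZ}. We organize union bounds by description length, as in the incompressibility method~\cite{LV}. The proofs rely only on standard inequalities (Chernoff, Hoeffding, and Pinsker).

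\section{Technical Overview.}\label{sec:overview}

\subsection{Where the Constant Comes From (Section~\ref{sec:lower}).}

Split the points into clusters of $k$ coincident points, with different clusters at distance $1$. If $k$ is just below $2\ln n/D$, the corruptions can hide the clusters, and every algorithm pays about $n$. Now add a few hubs, each at distance $1/2$ from many clusters. The hubs reveal almost nothing, but they lower the optimum from $n/k$ to about $n/(2k)$. The ratio is therefore about $4\ln n/D$.

A shortest tour costs at most $2\MST(X)$. To match this example, we must build a tree whose cost is about $2\ln n/D$ times the length of a tour.

\subsection{The Algorithm (Sections~\ref{sec:compare}--\ref{sec:algorithm}).}

Among the metrics that could plausibly have produced $\dhat$, we take one, $d'$, with the shortest tour $\pi'$. This tour is already an $O(\log n)$-approximation. The proof of that fact uses the triangle inequality several times, and each use loses a constant factor.

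To avoid the loss, take $k$ just above $2\ln n/D$. For a point $x$, let $t$ be the $d'$-length of the window of $k$ points that starts at $x$ on $\pi'$. We can afford to attach $x$ at cost $t$. There are two cases.

\paragraph{Heavy points.} Suppose the $d'$-ball of radius about $t$ around $x$ contains many more than $\log n$ points, arranged in short intervals of $\pi'$. The pairs leading to these points are numerous and cheap to describe, so the adversary cannot bias them. We show that $d'$ is accurate on them on average, and attach $x$ to a random point among them. This is the only step that needs $p<1/3$ in the general model.

\paragraph{Light points.} Otherwise we show that the tour is essentially correct near $x$. Call a point stray if few of its neighbors on $\pi'$ are also its neighbors on the true tour. Naming a stray point costs $\ln n$. On the other hand, $d'$ underestimates almost all of its distances within the window, since otherwise the ball would be heavy. This forces a deviation in the corrupted set whose large-deviation cost is at least about $kD/2>\ln n$ per stray point. Hence there are few stray points, and a nearby point of $\pi'$ is a very cheap neighbor.

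\subsection{Preliminaries.}

We take $X=\{1,\dots,n\}$ and allow distinct points at distance zero. Throughout, $p$ is fixed, $n$ is large, and implied constants depend only on $p$. We treat both models together by setting $q=p$ in the general model and $q=0$ in the decrease-only model. Put
\[
L=\ln n,\qquad \omega=\ln L,\qquad \gamma=1-p-q>0,\qquad D=\KL(1-q\,\|\,p),
\]
where $\KL$ is the relative entropy of two Bernoulli laws. This $D$ agrees with the one in each theorem. The notation $\widetilde O$ hides powers of $\omega$, and $\avg$ denotes a uniform average. We obtain the constant $4$ whenever
\begin{equation}\label{eq:star}
\frac{p}{1-q}+\frac{q}{1-p}<1 .
\end{equation}
This says $p<1/3$ in the general model and $p<1$ in the decrease-only model.

\begin{definition}[Explanation]
An \emph{explanation} of $\dhat$ is a tuple $\cE=(d,\pi,\prec,S^-,S^+)$. Here $d$ is a metric on $X$, $\pi$ is a tour of $X$, and $\prec$ is a linear order on $\binom X2$ along which $d$ is nondecreasing. The sets $S^-,S^+\subseteq\binom X2$ are such that $\dhat\ge d$ outside $S^-$ and $\dhat\le d$ outside $S^+$. The \emph{length} of $\cE$ is the $d$-length of $\pi$.
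\end{definition}

The \emph{true explanation} uses the true metric, a shortest tour, and a compatible order, all fixed before the corrupted set $S$ is drawn. It has $S^-=S$. It has $S^+=S$ in the general model and $S^+=\emptyset$ in the decrease-only model. We call its length $\Lambda$. Then $\Lambda\le2\MST(X)$, and we may assume $\Lambda>0$.

Fix an efficient universal Turing machine. A set $F\subseteq\binom X2$ has \emph{complexity at most $\lambda$ in $\cE$} if some program of at most $\lambda/\ln2$ bits prints it within $2^n$ steps on input $(\pi,\prec)$. All descriptions below can be decoded in polynomial time, and we simply add up the costs of their parts. A point, an interval of $\pi$, or a $d$-ball costs $O(L)$. An $a$-element subset of a known set of size $b\le n^2$ costs $\ln\binom ba+O(L)$.

\begin{definition}[Typical explanation]
An explanation is \emph{typical} if the following holds for each $(S,\alpha)\in\{(S^-,p),(S^+,q)\}$. Whenever $F\subseteq\binom X2$ has complexity at most $\lambda$ and $|F\cap S|>\alpha|F|$,
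\begin{equation}\label{eq:typical}
|F|\cdot\KL\Big(\frac{|F\cap S|}{|F|}\,\Big\|\,\alpha\Big)\le\lambda+5L .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:typical}
The true explanation is typical with probability $1-O(n^{-3})$.
\end{lemma}
\begin{proof}
Every $F$ has a program of at most $n^2$ bits, and at most $2^b$ sets have a shortest program of $b$ bits. By the Chernoff bound, each of these violates~\eqref{eq:typical} with probability at most $2\cdot2^{-b}n^{-5}$. Sum over $b\le n^2$.
\end{proof}

We also use sets $F\subseteq X\times X$ of ordered pairs. The complexity of such a set is the larger of the complexities of its parts with $x<y$ and with $x>y$. Diagonal pairs lie outside $S^\pm$ and come first in $\prec$. If $\cE$ is typical and $F$ has complexity at most $\lambda$, where $\lambda\ge L$, then Pinsker's inequality applied to the two parts gives
\begin{equation}\label{eq:dev}
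|F\cap S^-|\le p|F|+O\big(\sqrt{\lambda|F|}\big),\qquad
|F\cap S^+|\le q|F|+O\big(\sqrt{\lambda|F|}\big).
\end{equation}

\section{Comparing Two Explanations.}\label{sec:compare}

In this section and the next, $\cE=(d,\pi,\prec,S^-,S^+)$ and $\cE'=(d',\pi',\prec',S'^-,S'^+)$ are any two typical explanations of $\dhat$ of length at most $\Lambda$. Every statement therefore also holds with their roles exchanged. Write $\delta(x,y)=|d(x,y)-d'(x,y)|$.

Outside $S^-\cup S'^+$ we have $d\le\dhat\le d'$. Hence
\begin{equation}\label{eq:cover}
\{d>d'\}\subseteq S^-\cup S'^+,\qquad\text{and likewise}\qquad \{d'>d\}\subseteq S'^-\cup S^+ .
\end{equation}
Combining this with~\eqref{eq:dev} proves the following.

\begin{lemma}[Comparison Lemma]\label{lem:compare}
There is a constant $c_0$ with the following property. Suppose $F\subseteq X\times X$ has complexity at most $\lambda$ in both explanations, where $\lambda\ge L$, and $|F|\ge c_0\lambda$. Then more than $\gamma|F|/2$ pairs of $F$ satisfy $d\le d'$.
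\end{lemma}

A product $A\times A'$ has complexity $O(L(|A|+|A'|))$. We can thus fix an integer $s=\Theta(L)$ such that the conclusion holds for every product with $|A|,|A'|\ge s$.

\subsection{A Local Error Radius.}

Let $c_1$ be a large integer constant, to be chosen in Lemma~\ref{lem:outliers}, and put $K=\lceil4c_1s/\gamma\rceil=\Theta(L)$. Let $\rho(x)$ be the least radius such that at least $c_1s$ points lie within that radius of $x$ in both metrics.

\begin{lemma}\label{lem:radius}
\begin{enumerate}
\item[(a)] $\delta(x,y)\le2\rho(x)+2\rho(y)$ for all $x,y$.
\item[(b)] Every set of $K$ points with $d'$-diameter at most $t$ contains a point $z$ with $\rho(z)\le t$.
\item[(c)] $\sum_x\rho(x)\le2K\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call two points, possibly equal, \emph{partners} if their pair satisfies $d\le d'$.

(a) By Lemma~\ref{lem:compare}, the sets defining $\rho(x)$ and $\rho(y)$ contain partners $a$ and $b$, respectively. Hence
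\[
d(x,y)\le\rho(x)+d'(a,b)+\rho(y)\le d'(x,y)+2\rho(x)+2\rho(y).
\]
The other direction is symmetric.

(b) Apply Lemma~\ref{lem:compare} to the product of the set with itself. Some point has at least $\gamma K/2\ge c_1s$ partners in the set, and they lie within distance $t$ of it in both metrics.

(c) Call $A\subseteq X$ \emph{sparse} if it can be ordered so that each point has fewer than $c_1s$ partners among itself and the later points of $A$. Then $A\times A$ contains at most $2c_1s|A|\le\gamma K|A|/2$ pairs of partners. Lemma~\ref{lem:compare} forces $|A|<K$.

The points with fewer than $c_1s$ partners in all of $X$ form a sparse set, and each has $\rho\le\Lambda$. From every other point $x$, walk forward along $\pi'$ until $c_1s$ partners of $x$ have been seen. The $d'$-length of this walk is at least $\rho(x)$. The points whose walks use a given edge $f$ form a sparse set, in the order of the path $\pi'-f$. So each edge is used fewer than $K$ times.
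\end{proof}

By (a) and (c), the tour $\pi'$ has $d$-length $O(L)\Lambda$. To get the leading constant we need finer control.

\subsection{Large Errors Are Rare.}

\begin{lemma}\label{lem:outliers}
There is a constant $c_2$ such that, for every $z$ and every $v>0$ with $v\ge4\rho(z)$, at most $c_2L\rho(z)/v$ points $x$ have $\delta(x,z)\ge v$.
\end{lemma}
\begin{proof}
Fix $\ell>0$ with $\ell\ge\rho(z)$, and an integer $j\ge1$. By symmetry it suffices to show that
\[
A=\{x:d(x,z)-d'(x,z)\ge4j\ell\}
\]
has size $O(L/j)$. We then take $j=\lfloor v/(4\ell)\rfloor$ and $\ell=\rho(z)$, or let $\ell\to0$ if $\rho(z)=0$.

We use a ball-growing argument. Let $Y_i$ be the set of points within distance $(2i+1)\ell$ of $z$ in both metrics, so $|Y_i|\ge c_1s$ for $i\ge0$. If $d(x,z)>d'(x,z)+2\ell$, then $d>d'$ on all of $\{x\}\times Y_0$. By Lemma~\ref{lem:compare} and symmetry, fewer than $2s$ points have $\delta(x,z)>2\ell$. In either metric, the ball of radius $(2i+1)\ell$ around $z$ therefore has at most $|Y_{i+1}|+2s$ points.

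Choose $0\le i<j$ with $|Y_{i+1}|\le e^{L/j}|Y_i|$. In either metric, $Y_i$ is then a subset of a ball with at most $a|Y_i|$ points, where $a=e^{L/j}+2/c_1$. Put $\phi(a)=a\ln a-(a-1)\ln(a-1)$. If $A\ne\emptyset$, the entropy bound for binomial coefficients shows that $A\times Y_i$ has complexity at most $c|A|L+\phi(a)|Y_i|$ in both explanations, for an absolute constant $c\ge1$.

Every pair of $A\times Y_i$ has $d>d'$, so Lemma~\ref{lem:compare} gives
\[
|A||Y_i|<c_0\big(c|A|L+\phi(a)|Y_i|\big).
\]
Once $c_1s\ge2c_0cL$, this implies $|A|<2c_0\phi(a)$. Now $\phi(a)\to0$ as $a\to1$. Choosing $c_1$ large, we conclude that $A$ is empty whenever $j/L$ exceeds a suitable constant. For smaller $j$, we have $\phi(a)\le1+\ln a=O(L/j)$.
\end{proof}

The next lemma bounds the error on a pair using the radius of just one endpoint.

\begin{lemma}[One-sided error bound]\label{lem:onesided}
For every $J\ge64$ there is a function $\xi_J\ge0$ on $X$ such that
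\[
\delta(x,z)\le J\rho(z)+\xi_J(x)\quad\text{for all }x,z,
\qquad\text{and}\qquad
\sum_x\xi_J(x)=O(\omega L/J)\,\Lambda .
\]
\end{lemma}
\begin{proof}
Let $\xi_J(x)$ be the largest value of $\delta(x,z)$ among points $z$ with $\delta(x,z)>J\rho(z)$, or $0$ if there are none. Call a maximizing $z$ the \emph{witness} of $x$. For $u=2^i$ with $i\in\mathbb Z$, let $O_u=\{x:u\le\xi_J(x)<2u\}$. This set is empty for $u>\Lambda$, and its witnesses have $\rho\le2u/J$.

Let $z$ be the witness of $x\in O_u$, and suppose that
\begin{equation}\label{eq:near}
\rho(z_1)\le2u/J\qquad\text{and}\qquad d'(z,z_1)\le u/8 .
\end{equation}
Lemma~\ref{lem:radius}(a) gives $d(z,z_1)\le u/4$, so $\delta(x,z_1)\ge u/2$. In particular, Lemma~\ref{lem:outliers} with $v=u/2$ forces $\rho(z_1)\ge u/(2c_2L)$.

Let $Z_u$ be a maximal set of witnesses for $O_u$ with pairwise $d'$-distances greater than $u/8$. Each $x\in O_u$ has $\delta(x,z_1)\ge u/2$ for some $z_1\in Z_u$. By Lemma~\ref{lem:outliers}, $|O_u|=O(L/J)|Z_u|$.

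It remains to prove $\sum_uu|Z_u|=O(\omega)\Lambda$. Place $X$ on a circle of circumference $\Lambda$ in the order $\pi'$, so that distances along the circle dominate $d'$. Around each $z\in Z_u$ draw an open arc of radius $u/16$. For fixed $u$ these arcs are disjoint. If the arcs of $z\in Z_u$ and $z_1\in Z_{u_1}$ meet, where $u_1\le u$, then~\eqref{eq:near} holds, and so $u_1\ge\rho(z_1)\ge u/(2c_2L)$. Each point of the circle thus lies in $O(\ln L)=O(\omega)$ arcs. Adding up the lengths of the arcs finishes the proof.
\end{proof}

\section{Averaging over Large Neighborhoods.}\label{sec:average}

Call a function $e\ge0$ on $X$ \emph{negligible} if $\sum_xe(x)=O(L^{0.98})\Lambda$. Put
\[
m=\lceil L^{0.9}\rceil,\qquad \mu=\lceil L^{0.2}\rceil .
\]
Cut $\pi$ and $\pi'$ into intervals of between $m$ and $2m$ points, called \emph{blocks}. Let $\cP$ and $\cP'$ be the two partitions, and let $C(x)\in\cP$ and $B(x)\in\cP'$ be the blocks containing $x$. Let $\sigma(x)$ be the $d$-diameter of $C(x)$, and let $\sigma'(x)$ be the $d'$-diameter of $B(x)$. Each of these functions sums to at most $2m\Lambda$, so both are negligible.

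\begin{definition}[Neighborhood system]
A \emph{neighborhood system} on $\cP'$ assigns to each $B\in\cP'$ a union $N(B)$ of between $\mu$ and $\lceil16\mu/\gamma\rceil$ blocks of $\cP'$. We write $N(x)=N(B(x))$. Note that $|N(x)|=\Theta(L^{1.1})$.
\end{definition}

We prove two lemmas. Both hold for every neighborhood system, with uniform constants.

\begin{lemma}[Weak averaging]\label{lem:weak}
For each $B\in\cP'$, let $Y(B)\subseteq N(B)$ have size at least $\gamma|N(B)|/4$. There is a negligible $e$ such that, for every $x$, at least a $\gamma/4$ fraction of the points $y\in Y(B(x))$ satisfy $d(x,y)\le d'(x,y)+e(x)$.
\end{lemma}

\begin{lemma}[Strong averaging]\label{lem:strong}
If~\eqref{eq:star} holds, then $x\mapsto\avg_{y\in N(x)}\big(d(x,y)-d'(x,y)\big)_+$ is negligible.
\end{lemma}

\subsection{Reducing to One Scale.}

Let $J=L^{0.025}$, and let $z_B$ minimize $\rho$ on $B$. Define a cap on the error, and the average excess over that cap:
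\[
\kappa(x,y)=J\min\{2\rho(z_{B(x)}),\rho(y)\},\qquad
\tau(x)=\avg_{y\in N(x)}\big(\delta(x,y)-\kappa(x,y)\big)_+ .
\]
We claim that $\tau$ is negligible. Write $z=z_{B(x)}$. Lemma~\ref{lem:onesided} gives $\delta(x,y)\le J\rho(y)+\xi_J(x)$. It also gives
\[
\delta(x,y)\le\delta(z,y)+d(x,z)+d'(x,z)\le\delta(z,y)+2\sigma'(x)+J\rho(z)+\xi_J(x).
\]
Together these yield
\[
\big(\delta(x,y)-\kappa(x,y)\big)_+\le\big(\delta(z,y)-J\rho(z)\big)_++2\sigma'(x)+\xi_J(x).
\]
The last two terms are negligible. To sum the first term over $y$, integrate the bound of Lemma~\ref{lem:outliers} over $J\rho(z)\le v\le c_2L\rho(z)$; for larger $v$ the count is zero. The result is $O(\omega L)\rho(z)$, and $\rho(z)\le\rho(x)$. After dividing by $|N(x)|$ and summing over $x$, we get $O(\omega L^{0.9})\Lambda$ by Lemma~\ref{lem:radius}(c). This proves the claim.

For a real $u>0$, define
\[
X_u=\{x:2J\rho(z_{B(x)})\ge u\},\qquad V_u=\{y:J\rho(y)\ge u\},\qquad n_u=|X_u|+|V_u|,
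\]
and
\[
E_u=\{(x,y):y\in N(x),\ \kappa(x,y)\ge u\}=\{(x,y)\in X_u\times V_u:y\in N(x)\}.
\]
Then $|E_u|=O(L^{1.1}n_u)$, and Lemma~\ref{lem:radius}(c) gives
\begin{equation}\label{eq:nu}
\int_0^\infty n_u\,du=O(L^{1.025})\Lambda .
\end{equation}

The set $X_u$ is a union of at most $n_u/m$ blocks. Hence $E_u$ is a disjoint union of $O(\mu n_u)$ sets $B\times\{y\}$, which we call \emph{columns}. To describe all the columns, list the points of $X_u$ and of $V_u$ with their block numbers in $\cP'$, and list the $O(\mu)$ block numbers in $N(B)$ for each $B\subseteq X_u$. This \emph{base description} costs $O(Ln_u)$ in either explanation. Within the same bound we can add one bit for each point of $X_u$ and one integer in $[0,2m]$ for each column.

\subsection{The Analysis.}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Let $e(x)$ be the least nonnegative number with the required property. Put
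\[
A_u=\{x:e(x)>2u,\ \tau(x)\le\gamma u/16\},\qquad
F=\{(x,y)\in E_u:x\in A_u,\ y\in Y(B(x))\}.
\]
Fix $x\in A_u$ and write $Y=Y(B(x))$. Fewer than $\gamma|Y|/4$ points $y\in Y$ have $d(x,y)-d'(x,y)\le2u$. By Markov's inequality, at most $\gamma|N(x)|/16\le|Y|/4$ of them have $\delta(x,y)-\kappa(x,y)>u$. All other $y\in Y$ have $\kappa(x,y)>u$.

It follows that $|F|\ge\frac12\sum_{x\in A_u}|Y(B(x))|$, and that at most $\gamma|F|/2$ pairs of $F$ satisfy $d\le d'$. The set $F$ is determined by the base description, one bit per point, and one bit per column. Lemma~\ref{lem:compare} therefore gives $|F|=O(Ln_u)$, and so $|A_u|=O(L^{-0.1}n_u)$. By~\eqref{eq:nu},
\[
\sum_xe(x)\le2\int_0^\infty|A_u|\,du+\frac{32}{\gamma}\sum_x\tau(x)=O(L^{0.98})\Lambda .\qedhere
\]
\end{proof}

The second lemma is harder because the set of pairs with a large error need not have low complexity in either explanation. We approximate it by two interleaved sequences of sets, one of low complexity in each explanation.

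\begin{proof}[Proof of Lemma~\ref{lem:strong}]
By~\eqref{eq:star}, we can fix a rational $\theta$ with $p/(1-q)<\theta<1-q/(1-p)$. Cut each block of $\cP$ into \emph{cells} of between $\lceil\omega^2\rceil$ and $2\lceil\omega^2\rceil$ points, and let $\Gamma(x)$ be the cell of $x$. For a cell $\Gamma$ and a point $y$, let $g(\Gamma,y)$ be the $\lceil\theta|\Gamma|\rceil$-th smallest of the numbers $d'(x,y)$, $x\in\Gamma$.

Fix $u>0$ with $n_u>0$. Add to the base description a full list of the cells meeting $X_u$. The total cost is $\lambda=\Theta(\omega^2Ln_u)$.

\medskip\noindent\textbf{The quantile is usually accurate.}
Call $(\Gamma,y)$ \emph{low} if $g(\Gamma,y)<\min_{x\in\Gamma}d(x,y)$, and \emph{high} if $g(\Gamma,y)>\max_{x\in\Gamma}d(x,y)$.

Let $H$ be the union of the sets $\Gamma\times\{y\}$ that are low and meet $E_u$. If there are $b$ such sets, then $|H|\ge b\omega^2$. We specify them by one pair of $E_u$ each. Since $\ln\binom{|E_u|}{b}\le b\omega+|E_u|/L$, the set $H$ has complexity at most $\lambda_1=O(\lambda+|H|/\omega)$ in both explanations.

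From each of these sets take the first $\lceil\theta|\Gamma|\rceil$ pairs in the order $\prec'$, and call their union $H_1$. It has complexity $O(\lambda_1)$ in $\cE'$, and all its pairs have $d>d'$. By~\eqref{eq:cover} and~\eqref{eq:dev},
\[
|H_1|\le|H\cap S^-|+|H_1\cap S'^+|\le p|H|+q|H_1|+O\big(\sqrt{\lambda_1|H|}\big).
\]
As $|H_1|\ge\theta|H|$ and $(1-q)\theta>p$, we get $|H|=O(\lambda_1)$, and hence $|H|=O(\lambda)$.

For the high sets, take the last $|\Gamma|-\lceil\theta|\Gamma|\rceil+1\ge(1-\theta)|\Gamma|$ pairs instead. These lie in $S^+\cup S'^-$, and $(1-p)(1-\theta)>q$, so the same argument applies. We conclude that there is a set $Z$ of $O(\lambda)$ pairs with
\begin{equation}\label{eq:quantile}
|g(\Gamma(x),y)-d(x,y)|\le\sigma(x)\qquad\text{for all }(x,y)\in E_u\setminus Z .
\end{equation}

\medskip\noindent\textbf{Errors decay geometrically.}
Let $j_0=\lceil\omega/\gamma\rceil$ and $w=u/(2j_0+1)$. Let $E$ consist of the pairs $(x,y)\in E_u$ with $\sigma(x),\sigma'(x)\le w$. Put $a(x,y)=\max_{x_1\in B(x)}d'(x_1,y)$, which is constant on each column. For $j\ge0$ define
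\begin{align*}
F_j&=\{(x,y)\in E: d(x,y)>a(x,y)+2jw\},\\
G_j&=\{(x,y)\in E: g(\Gamma(x),y)>a(x,y)+(2j+1)w\}.
\end{align*}
In each column, $F_j$ is a final segment of the pairs of $E$ in the order $\prec$. It is thus specified by one integer per column, and has complexity $O(\lambda)$ in $\cE$. Similarly, the values of $g$ can be ranked using $\prec'$ and the listed cells, so $G_j$ has complexity $O(\lambda)$ in $\cE'$.

By~\eqref{eq:quantile}, $F_{j+1}\subseteq G_j\cup Z$ and $G_j\subseteq F_j\cup Z$. Also $F_{j+1}\subseteq F_j\subseteq\{d>d'\}$. Therefore~\eqref{eq:cover} and~\eqref{eq:dev} give
\[
|F_{j+1}|\le|F_j\cap S^-|+|G_j\cap S'^+|+|Z|
\le(1-\gamma)|F_j|+O\big(\lambda+\sqrt{\lambda|E_u|}\big).
\]
The last term is $O(\omega L^{1.05}n_u)$. Since $(1-\gamma)^{j_0}\le1/L$, iteration gives $|F_{j_0}|=O(\omega L^{1.05}n_u)$. On $E$ we have $d'\ge a-w$, so every pair of $E$ with $d-d'>u$ lies in $F_{j_0}$.

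\medskip\noindent\textbf{Summing over scales.}
For $y\in N(x)$,
\[
(d-d')_+\le(\delta-\kappa)_++\int_0^\infty\mathbf 1\big[(x,y)\in E_u,\ d-d'>u\big]\,du ,
\]
where all functions are evaluated at $(x,y)$. Average over $y$ and sum over $x$. The first term contributes $\sum_x\tau(x)$. A pair lies in $E_u\setminus E$ only if $u<(2j_0+1)(\sigma(x)+\sigma'(x))$, so such pairs contribute $O(\omega m)\Lambda$. The pairs in $E$ contribute $O(\omega L^{-0.05})\int n_u\,du=O(\omega L^{0.975})\Lambda$, by~\eqref{eq:nu}. All three contributions are $O(L^{0.98})\Lambda$.
\end{proof}

\section{Finding Spanning Trees in Both Models.}\label{sec:algorithm}

\subsection{Heavy Segments, Light Segments, and the Algorithm.}

The algorithm starts by finding a typical explanation $\cE'$ of minimum length. If there is none, it returns any tree. This search is finite: typicality depends only on $(\pi',\prec',S'^-,S'^+)$, and for each such tuple, minimizing the length over $d'$ is a linear program. Put
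\[
h=\lceil L/\omega\rceil,\qquad k=\lceil2(1+1/\omega)L/D\rceil .
\]
Cut $\pi'$ into blocks as in Section~\ref{sec:average}, and group consecutive blocks into \emph{segments} of between $h$ and $3h$ points. For a segment $I$ with first point $x_I$, we use the following notation.
\begin{itemize}
\item The \emph{window} $W(I)$ consists of the $k$ consecutive points of $\pi'$ starting at $x_I$. The $d'$-length of the path through them is $t(I)$.
\item The $d'$-length of the path through the $K$ consecutive points starting at $x_I$ is $r(I)$.
\item The $d'$-diameter of $I$ is $\Delta(I)$.
\end{itemize}
Both paths contain $I$, and each point lies in $O(\omega)$ windows. The segments whose windows use a given tour edge have at most $k+3h$ points in total. This and the analogous counts for $r$ and $\Delta$ give
\begin{equation}\label{eq:sums}
\sum_I|I|\,t(I)\le(k+3h)\Lambda,\qquad
\sum_I|I|\,r(I)=O(L)\Lambda,\qquad
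\sum_I|I|\,\Delta(I)\le3h\Lambda,
\end{equation}
provided $\pi'$ has $d'$-length at most $\Lambda$.

\begin{definition}[Heavy and light segments]
Let $R(x)$ be the least radius such that the $d'$-ball around $x$ contains $\mu$ whole blocks of $\cP'$. A segment $I$ is \emph{heavy} if $R(x_I)\le t(I)+r(I)/\omega$, and \emph{light} otherwise.
\end{definition}

Note that $|R(x)-R(y)|\le d'(x,y)$. For each segment $I$, choose $\mu$ blocks lying within $d'$-distance $R(x_I)$ of $x_I$, and let $N(B)$ be their union for every block $B\subseteq I$. This is a neighborhood system. The \emph{candidate set} of a point $x\in I$ is
\[
Q(x)=\begin{cases}
I&\text{if $I$ is light},\\
N(x)&\text{if $I$ is heavy and~\eqref{eq:star} holds},\\
B(x)&\text{if $I$ is heavy and~\eqref{eq:star} fails}.
\end{cases}
\]
The algorithm finishes as follows.
\begin{quote}
\emph{Order $X$ uniformly at random. Join each $x$ to the earliest point of $Q(x)\cup\{x\}$, or declare $x$ a root if that point is $x$ itself. Connect the roots by a path in the order $\pi'$.}
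\end{quote}
Every non-root is joined to an earlier point, so the result is a spanning tree.

\subsection{The Analysis.}

From now on $\cE$ is the true explanation, and we assume that it is typical. Then $\cE'$ exists and has length at most $\Lambda$, whatever the corrupted values are. So~\eqref{eq:sums} and the results of Sections~\ref{sec:compare} and~\ref{sec:average} apply. Let $\beta=1$ if~\eqref{eq:star} holds, and $\beta=2$ otherwise.

\begin{theorem}\label{thm:upper}
If the true explanation is typical, the expected true cost of the output is at most $\big(\beta k+O(L/\omega)\big)\Lambda$.
\end{theorem}

Write $\mathrm{cost}(I)=\sum_{x\in I}\avg_{y\in Q(x)}d(x,y)$. The heavy segments account for the leading term.

\begin{lemma}\label{lem:heavy}
$\sum_{I\text{ heavy}}\mathrm{cost}(I)\le\big(\beta k+O(L/\omega)\big)\Lambda$.
\end{lemma}
\begin{proof}
Put $v(I)=t(I)+r(I)/\omega+\Delta(I)$. If $I$ is heavy, then $d'(x,y)\le v(I)$ for all $x\in I$ and $y\in N(x)$. By~\eqref{eq:sums}, $\sum_I|I|v(I)\le(k+O(L/\omega))\Lambda$. When~\eqref{eq:star} holds, Lemma~\ref{lem:strong} finishes the proof.

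Otherwise, apply Lemma~\ref{lem:weak} with $Y(B)=N(B)$ to get a negligible $e$. Pick any point $x_B$ in each block $B$. Apply the lemma again with
\[
Y(B)=\{y\in N(B):d(x_B,y)\le d'(x_B,y)+e(x_B)\}
\]
to get a negligible $e'$. Each $x\in B$ has some $y\in Y(B)$ with $d(x,y)\le d'(x,y)+e'(x)$. If $B$ lies in a heavy segment $I$, the triangle inequality through $y$ gives
\[
d(x,x_B)\le2v(I)+e(x_B)+e'(x).
\]
Sum over these $x$, and average over uniformly random choices of the points $x_B$. The bound on $\sum_xe'(x)$ holds for every choice, and $\sum_B|B|e(x_B)$ has mean $\sum_xe(x)$. The lemma follows.
\end{proof}

We turn to the light segments. The first step shows that the true metric also has few blocks within distance $R(x)$ of $x$, up to negligible errors.

\begin{lemma}[Transfer Lemma]\label{lem:transfer}
There are a negligible $e$ and, for each $C\in\cP$, a number $R^*(C)\ge0$ and a union $N^*(C)$ of $O(\mu)$ blocks of $\cP$, such that:
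\begin{enumerate}
\item[(a)] $\sum_CR^*(C)=O(\mu)\Lambda$;
\item[(b)] $R(x)\le R^*(C(x))+e(x)$ for every $x$;
\item[(c)] $R(x)\le d(x,y)+e(x)+e(y)$ whenever $y\notin N^*(C(x))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\bar\sigma(C)=(8/\gamma)\avg_{y\in C}\sigma'(y)$. Then $x\mapsto\bar\sigma(C(x))$ is negligible, and $\sum_C\bar\sigma(C)=O(\Lambda)$. Given $C$, assign to each $C_1\in\cP$ the score $\max_{C\times C_1}d+\bar\sigma(C_1)$. Let $N^*(C)$ be the union of the $\lceil16\mu/\gamma\rceil$ blocks of least score, and let $R^*(C)$ be the largest of their scores.

For (a), compare with the same number of consecutive blocks of $\pi$, starting at $C$. The number $R^*(C)$ is at most the length of the path through these blocks plus the sum of their values of $\bar\sigma$. Each tour edge and each block is counted $O(\mu)$ times.

For (b), apply Lemma~\ref{lem:weak} to $N^*$, with the explanations exchanged. We get a negligible $e_0$ such that $d'(x,y)\le d(x,y)+e_0(x)$ for at least a $\gamma/4$ fraction of the points $y\in N^*(C(x))$. By Markov's inequality, at most a $\gamma/8$ fraction of $N^*(C(x))$ has $\sigma'(y)>\bar\sigma(C(y))$. So at least $2\mu m$ points $y$ satisfy
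\[
d'(x,y)+\sigma'(y)\le R^*(C(x))+e_0(x).
\]
They meet at least $\mu$ blocks of $\cP'$, and thus $R(x)\le R^*(C(x))+e_0(x)$.

For (c), if $y\notin N^*(C(x))$, then $R^*(C(x))$ is at most the score of $C(y)$. That score is at most $d(x,y)+\sigma(x)+\sigma(y)+\bar\sigma(C(y))$. Take $e(x)=e_0(x)+\sigma(x)+\bar\sigma(C(x))$.
\end{proof}

Call $x$ \emph{anchored} if $|C(x)\cap B(x)|\ge L^{0.55}$, and \emph{stray} otherwise. Let $a(I)$ be the number of stray points in $W(I)$. Let $F(I)\subseteq\binom{W(I)}2$ be the set of pairs with at least one stray endpoint, and let $\nu(I)$ count the pairs of $F(I)$ with $d\le d'$. The next two lemmas bound $\nu(I)$ from opposite sides.

\begin{lemma}\label{lem:few}
$\sum_{I\text{ light}}r(I)\,\nu(I)=\widetilde O(L^{1.98})\Lambda$.
\end{lemma}
\begin{proof}
Let $I$ be light, and consider a pair counted by $\nu(I)$, with $x$ before $y$ in the window. Since $d'(x_I,x)+d'(x,y)\le t(I)$,
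\begin{equation}\label{eq:gap}
R(x)\ge R(x_I)-d'(x_I,x)>d'(x,y)+r(I)/\omega\ge d(x,y)+r(I)/\omega .
\end{equation}
Let $e$ come from Lemma~\ref{lem:transfer}. If $r(I)\le2\omega(e(x)+e(y))$, charge $r(I)$ to $x$ and $y$. Each point belongs to $O(\omega k)$ triples $(I,x,y)$, so these charges total $O(\omega^2k)\sum_xe(x)=\widetilde O(L^{1.98})\Lambda$.

In the remaining case, $e(x)+e(y)<r(I)/(2\omega)$. Then~\eqref{eq:gap} and parts (b) and (c) of Lemma~\ref{lem:transfer} give
\[
r(I)\le2\omega R^*(C(x))\qquad\text{and}\qquad y\in N^*(C(x)).
\]
Fix $C=C(x)$, and count these triples. There are $O(\mu)$ choices for $C(y)$. Designate a stray endpoint. There are $O(m)$ choices for the other endpoint, and then $O(\omega)$ for $I$. The block of $\cP'$ containing the stray endpoint can be chosen in $O(k/m)$ ways. Both blocks containing that endpoint are now known, which leaves fewer than $L^{0.55}$ choices for it. So there are $O(\omega\mu L^{1.55})$ triples for each $C$. By Lemma~\ref{lem:transfer}(a), their total contribution is $O(\omega^2\mu^2L^{1.55})\Lambda=\widetilde O(L^{1.95})\Lambda$.
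\end{proof}

The choice of $k$ is dictated by the following lemma.

\begin{lemma}[Threshold Lemma]\label{lem:threshold}
If $a(I)\ge L/\omega^4$, then $\nu(I)=\Omega(L^2/\omega^6)$.
\end{lemma}
\begin{proof}
Write $a=a(I)$ and $F=F(I)$, so that $|F|\ge a(k-1)/2=\Omega(L^2/\omega^4)$. Suppose for a contradiction that $\nu(I)\le|F|/\omega^2$.

In $\cE'$, the set $F$ is specified by an interval of $\pi'$ and one bit per point of that interval. Its complexity is $O(L)$, so~\eqref{eq:dev} gives $|F\cap S'^+|\le(q+\omega^{-2})|F|$. By~\eqref{eq:cover},
\[
|F\cap S^-|\ge(1-q-2\omega^{-2})|F|>p|F| .
\]
We have $\KL(1-q-2\omega^{-2}\,\|\,p)\ge D-O(\omega^{-2}\ln\omega)$. The left side of~\eqref{eq:typical} for $F$ and $S^-$ is therefore at least
\[
\frac{a(k-1)}2\big(D-o(1/\omega)\big)\ge aL\Big(1+\frac1{2\omega}\Big).
\]

Now describe $F$ in $\cE$. The set of stray points of $W(I)$ costs $aL+O(L)$. The blocks of $\cP'$ that meet $W(I)$ have $O(L)$ points in total, so they contain $O(L^{0.45})$ intersections $C\cap B$ of size at least $L^{0.55}$. The anchored points of $W(I)$ thus lie in $O(L^{0.45})$ intervals of $\pi$, each with at most $2m$ points. Naming these intervals and giving one bit per point costs $O(L^{1.45})$. Hence $F$ has complexity at most $aL+O(L^{1.45})$ in $\cE$. Since $aL/\omega\ge L^2/\omega^5$, this contradicts~\eqref{eq:typical}.
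\end{proof}

\begin{lemma}\label{lem:light}
$\sum_{I\text{ light}}\mathrm{cost}(I)=O(L/\omega)\Lambda$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:few} and~\ref{lem:threshold}, the values $r(I)$ of the light segments with $a(I)\ge L/\omega^4$ sum to $\widetilde O(L^{-0.02})\Lambda$. By~\eqref{eq:sums}, the values $r(I)$ of all segments sum to $O(\omega)\Lambda$. As $a(I)\le k$,
\begin{equation}\label{eq:stray}
\sum_{I\text{ light}}a(I)\,r(I)=O(L/\omega^3)\Lambda .
\end{equation}

Let $x,y\in I$, and suppose first that both are anchored. The product of $C(x)\cap B(x)$ and $C(y)\cap B(y)$ lies in $I\times I$ and has at least $L^{1.1}$ pairs. Its complexity is $O(L)$ in both explanations, since each factor is a subset of a block of either tour. By Lemma~\ref{lem:compare}, it contains a pair with $d\le d'$. Hence $d(x,y)\le\Delta(I)+\sigma(x)+\sigma(y)$.

For arbitrary $x,y\in I$, Lemma~\ref{lem:radius}(b) gives a point $z$ with $\rho(z)\le r(I)$, within $d'$-distance $r(I)$ of both. Lemma~\ref{lem:onesided} with $J=\omega^2$ then gives
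\[
d(x,y)\le d(x,z)+d(y,z)\le4\omega^2r(I)+\xi_{\omega^2}(x)+\xi_{\omega^2}(y).
\]
We use this second bound when $x$ or $y$ is stray. For a light segment we obtain
\[
\mathrm{cost}(I)\le|I|\Delta(I)+2\sum_{x\in I}\big(\sigma(x)+\xi_{\omega^2}(x)\big)+8\omega^2a(I)r(I).
\]
Each term sums to $O(L/\omega)\Lambda$, by~\eqref{eq:sums}, Lemma~\ref{lem:onesided}, and~\eqref{eq:stray}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The earliest point of $Q(x)\cup\{x\}$ is uniform in that set. The edges chosen by non-roots therefore cost at most $\sum_I\mathrm{cost}(I)$ in expectation, and Lemmas~\ref{lem:heavy} and~\ref{lem:light} bound this sum.

The path through the roots has $d'$-length at most $\Lambda$. By Lemma~\ref{lem:radius}(a), its true length is at most $\Lambda+4\sum_{x\text{ root}}\rho(x)$. Each point is a root with probability at most $1/m$. By Lemma~\ref{lem:radius}(c), the expected length of the path is $O(L/m)\Lambda=O(L^{0.1})\Lambda$.
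\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:general} and~\ref{thm:decrease}]
Every spanning tree costs at most $n\MST(X)$. By Lemma~\ref{lem:typical}, the event that the true explanation is not typical adds only $O(n^{-2})\MST(X)$ to the expected cost. Theorem~\ref{thm:upper} and $\Lambda\le2\MST(X)$ now give the ratio $(4\beta+O(1/\omega))L/D$.
\end{proof}

\section{Lower Bounds.}\label{sec:lower}

One construction proves the remaining parts of both theorems.

\begin{theorem}
Fix $0<\eps<1$. In either model, for every randomized algorithm there are a metric and an adversary for which the expected cost of the output is at least $(1-\eps-o(1))\frac{4L}{D}\MST(X)$.
\end{theorem}
\begin{proof}
In this proof let $k=\lfloor2(1-\eps)L/D\rfloor$ and $b=k\lceil L\rceil+1$.

\medskip\noindent\textbf{The metric.}
Fix $\lfloor n/b\rfloor$ points as \emph{hubs}. Each hub owns $\lceil L\rceil$ clusters of $k$ positions, and forms a \emph{star} together with them. Add fewer than $b$ isolated positions, so that there are as many positions as non-hub points. Let $Z$ be a uniformly random bijection from the non-hub points to the positions.

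Two points in one cluster are at distance $0$. A hub is at distance $1/2$ from the other points of its star. All other distances are $1$. This is a metric, because points at distance $0$ have the same distances to all other points, and every nonzero distance lies in $[1/2,1]$. Attaching each cluster to its hub shows that
\[
\MST(X)\le\frac n{2k}+\frac nb+b=(1+o(1))\frac n{2k}.
\]
Let $G(Z)$ be the set of pairs at distance less than $1$. It suffices to prove that the output tree $T$ satisfies $\EE|T\cap G(Z)|=o(n)$. Then its expected cost is at least $(1-o(1))n$ on average over $Z$, and hence for some fixed $Z$.

\medskip\noindent\textbf{The adversary.}
Pairs of hubs are never changed. The \emph{low value} of any other pair is $1/2$ if it contains a hub, and $0$ otherwise. The adversary gives each corrupted pair outside $G(Z)$ its low value. In the general model, it also raises each corrupted pair of $G(Z)$ to $1$. Let $y_e$ indicate that $e$ is observed at its low value. The vector $y$ determines the input. Given $Z$, its entries are independent, with mean $1-q$ on $G(Z)$ and mean $p$ elsewhere.

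Put $\ell(1)=(1-q)/p$ and $\ell(0)=q/(1-p)$. The likelihood ratio of $y$ given $Z$, relative to independent bits of mean $p$, is $\cL_Z(y)=\prod_{e\in G(Z)}\ell(y_e)$. Let $\cL(y)=\EE_Z\cL_Z(y)$. A change of measure shows that, in our experiment, $\cL(y)<1/n$ with probability at most $1/n$.

\medskip\noindent\textbf{Two posterior samples share little.}
Draw $Z'$ from the posterior law of $Z$ given $y$, and let $H=G(Z)\cap G(Z')$. Let $\rk(H)$ be the number of edges in a spanning forest of $H$. We claim that $\EE\rk(H)=o(n)$, and first record three facts.

First, the edges of $H$ that avoid the hubs form disjoint cliques of size at most $k$, and at most $n$ edges contain a hub. So for a given $Z$ there are at most $(2k)^n$ possible graphs $H$, and each satisfies
\[
|H|\le\frac k2\rk(H)+n .
\]

Second, given $Z$, the variables $\ln\ell(y_e)$ for $e\in G(Z)$ are independent and almost surely bounded, with mean $D$. By Hoeffding's inequality, each possible $H$ violates
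\begin{equation}\label{eq:trunc}
\sum_{e\in H}\ln\ell(y_e)\le D|H|+nL^{2/3}
\end{equation}
with probability $\exp(-\Omega(nL^{1/3}))$. The event $\mathcal A$ that all possible $H$ satisfy~\eqref{eq:trunc} therefore has probability $1-o(1)$. It depends only on $Z$ and the bits on $G(Z)$.

Third, fix a possible $H$ of rank $j$, and let $Z''$ be an independent uniform bijection. Each component of $H$ has at most one hub. Root a spanning forest of $H$, using the hubs as roots where they are present. Reveal the positions of the non-hub points under $Z''$, parents before children. For $H\subseteq G(Z'')$ to hold, each of the $j$ non-roots must land in the star of its parent. The numbers of free positions at these $j$ steps are distinct positive integers, so
\[
\Pr[H\subseteq G(Z'')]\le b^j/j!\le e^n(b/n)^j .
\]

Now fix $\eta>0$. The posterior has density $\cL_{Z''}(y)/\cL(y)$ with respect to the uniform law. Hence
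\[
\Pr[\rk(H)\ge\eta n]\le o(1)+n\,\EE\Big[\cL_{Z''}(y)\,\mathbf 1_{\mathcal A}\,\mathbf 1\big[\rk(G(Z)\cap G(Z''))\ge\eta n\big]\Big].
\]
Given $Z$ and $Z''$, the factors $\ell(y_e)$ with $e\in G(Z'')\setminus G(Z)$ have mean $1$, and are independent of each other and of the bits on $G(Z)$. On $\mathcal A$, the product of the remaining factors is bounded by~\eqref{eq:trunc}. The three facts thus bound the last term by
\[
n(2k)^n\max_{\eta n\le j\le n}\exp\Big(\frac{Dk}2j+Dn+nL^{2/3}+n-j\ln\frac nb\Big)
\le\exp\big(-\eps\eta nL+o(nL)\big).
\]
Here we used $Dk/2\le(1-\eps)L$ and $\ln(n/b)=L-O(\omega)$. Since $\eta$ was arbitrary, the claim follows.

\medskip\noindent\textbf{No tree finds many short pairs.}
Let $w_e=\Pr[e\in G(Z)\mid y]$. Given $y$, the objects $Z$, $Z'$, and $T$ are independent. As $T\cap H$ is a forest,
\[
\EE\sum_{e\in T}w_e^2=\EE|T\cap H|\le\EE\rk(H)=o(n).
\]
By the Cauchy--Schwarz inequality, $\EE|T\cap G(Z)|=\EE\sum_{e\in T}w_e\le\sqrt{n\cdot o(n)}=o(n)$.
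\end{proof}

Zero distances play no special role here. Replacing them by $n^{-2}$, both in the metric and in the low values, gives the same bound.

\begin{thebibliography}{99}

\bibitem{AC} D.~Achlioptas and A.~Coja-Oghlan. Algorithmic barriers from phase transitions. In \emph{FOCS}, 2008.

\bibitem{AGJLV} A.~Anand, A.~Gupta, R.~Jayaram, E.~Lee, and A.~Vakilian. Approximating minimum spanning trees in metrics under semi-random corruptions. arXiv:2610.40594, 2026.

\bibitem{BDJW} M.~Bateni, P.~Dharangutte, R.~Jayaram, and C.~Wang. Metric clustering and MST with strong and weak distance oracles. In \emph{COLT}, pages 498--550, 2024.

\bibitem{CX} Y.~Chen and J.~Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. arXiv:1402.1267, 2014.

\bibitem{FJV} Z.~Friggstad, M.~Jamshidian, and A.~Vakilian. Minimum sum-of-radii clustering with strong and weak oracles. arXiv:2611.20359, 2026.

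\bibitem{HWX} B.~Hajek, Y.~Wu, and J.~Xu. Information limits for recovering a hidden community. arXiv:1509.07859, 2015.

\bibitem{LV} M.~Li and P.~Vit\'anyi. \emph{An Introduction to Kolmogorov Complexity and Its Applications}. Springer, third edition, 2008.

\bibitem{MNSSZ} E.~Mossel, J.~Niles-Weed, Y.~Sohn, N.~Sun, and I.~Zadik. Sharp thresholds in inference of planted subgraphs. arXiv:2302.14830, 2023.

\bibitem{PBJ} P.~Pradhan, A.~Bhattacharya, and R.~Jaiswal. Improved algorithms for clustering with noisy distance oracles. arXiv:2602.18389, 2026.

\end{thebibliography}
\end{document}
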